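# A short convergence proof for a variance-reduced stochastic quasi-Newton method with momentum

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper gives a short proof of the convergence theorem of R. Wang, Gao, Zhang, Fu, and W. Wang for a stochastic damped limited-memory BFGS method with variance reduction and momentum. We show that, in a weighted mean-square norm over the whole run, the gradient estimate has relative error at most $2/5$. The theorem then follows by summing the descent inequality once. The argument is self-contained and uses two lemmas in place of fifteen. It removes one mini-batch condition, permits larger step sizes, and lowers the constant in the stationarity bound from $16$ to $2$. The oracle complexity $O(n^{2/3}\varepsilon^{-2})$ follows, apart from the unavoidable cost $O(n)$ of the first epoch.

**Keywords:** nonconvex finite-sum optimization; stochastic quasi-Newton; variance reduction; momentum; inexact gradient method

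**Mathematics Subject Classification:** 65K05, 90C26, 90C53

## 1. Introduction

This paper concerns the finite-sum problem

$$\min_{x\in\mathbb R^m} f(x):=\frac1n\sum_{i=1}^n f_i(x), \tag{1.1}$$

in which the components $f_i$ are smooth but need not be convex, and $n$ is too large for $\nabla f$ to be evaluated at every step.

The stochastic variance-reduced gradient (SVRG) method [1] corrects each sampled gradient with a full gradient computed once per epoch. Reddi et al. [2] and Allen-Zhu and Hazan [3] proved that it finds an $\varepsilon$-stationary point of (1.1) with $O(n+n^{2/3}\varepsilon^{-2})$ component gradients. To exploit curvature, X. Wang et al. [4] combined SVRG with a damped form of the limited-memory BFGS (L-BFGS) update [5]. The three-sequence momentum scheme, analyzed for nonconvex problems by Ghadimi and Lan [6], was used in a stochastic quasi-Newton method by Q. Zhang et al. [7].

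Recently, R. Wang et al. [8] joined these ingredients with the modified secant equation of [9] in a method called M-SMdLBFGS-VR. Their main result, [8, Theorem 5.1], bounds the expected squared gradient at a random iterate, and [8, Theorem 5.2] turns it into an oracle count. The proof passes through fifteen lemmas and ends with three coupled inequalities for the accumulated gradients, sampling errors, and momentum gaps. We know of no other proof of this theorem.

Related methods have more direct analyses, and we borrow from them. Li and Li [10] and Ge et al. [11] track the decrease of $f$ itself for mini-batch SVRG. The SpiderBoost analysis [12], which also covers three-sequence momentum, charges the accumulated error to the squared steps and returns to the true gradient at the end. Sadiev et al. [13] treat preconditioned loopless SVRG, and N. Zhang [14] formulates the domination of errors by steps as an abstract condition. Descent under a relative gradient error is classical; see, for example, [15]. These works treat other algorithms or parameter conditions and do not contain the theorem of [8].

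Our contribution is an arrangement of these ideas in which the coupling in [8] never arises:

- We compare the gradient estimate with the ordinary SVRG estimate at the main iterate, on the same mini-batch. This separates the momentum error from the sampling error. Each is bounded once, in terms of the search directions alone.
- We obtain positive definiteness and both spectral bounds for the L-BFGS matrix from one sum-of-squares identity.
- We prove the theorem of [8], including variable step sizes, under weaker hypotheses and with a smaller constant.

Section 2 fixes the notation and assumptions. Sections 3 and 4 recall the search direction and the method. Section 5 contains the entire proof, and Section 6 concludes.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. A mini-batch $\xi$ is a list of $b$ independent, uniformly distributed indices in $\{1,\dots,n\}$, and $f_\xi:=b^{-1}\sum_{i\in\xi}f_i$.

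**Definition 2.1.** *A random point $\hat x$ is $\varepsilon$-stationary if $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon^2$.*

**Definition 2.2.** *One call of the stochastic first-order oracle (SFO) returns $f_i(x)$ and $\nabla f_i(x)$ for a chosen pair $(i,x)$.*

**Assumption 2.1.** *The infimum $f^*$ of $f$ is finite.*

**Assumption 2.2.** *Every $f_i$ is differentiable, and $\nabla f_i$ is Lipschitz continuous with constant $L>0$.*

Assumption 2.2 gives the standard descent inequality

$$f(x+s)\le f(x)+\nabla f(x)^Ts+\frac L2\|s\|^2. \tag{2.1}$$

## 3. Damped L-BFGS search directions with modified secant pairs

This section recalls the matrices $H_k$ of [8]. Fix a memory length $M$ and parameters $\delta>0$, $\tau_{\max}>0$, and $\varpi\in(0,1)$. Put $\gamma_{\max}:=\delta+(1+\tau_{\max})L$.

After step $j$, the method computes from the run so far two scalars

$$\tau_j\in[0,\tau_{\max}],\qquad \gamma_{j+1}\in[\delta,\gamma_{\max}].$$

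The formulas in [8] are clipped to these ranges, and only the ranges matter below. The initial value $\gamma_0\in[\delta,\gamma_{\max}]$ is arbitrary. With $\xi_j$ the mini-batch of step $j$, the modified secant pair is

$$s_j:=x_{j+1}-x_j,\qquad \tilde y_j:=(1+\tau_j)\big(\nabla f_{\xi_j}(x_{j+1})-\nabla f_{\xi_j}(x_j)\big). \tag{3.1}$$

Let $\sigma_j:=\gamma_{j+1}\|s_j\|^2$. Damping replaces $\tilde y_j$ by

$$\bar y_j:=\varphi_j\tilde y_j+(1-\varphi_j)\gamma_{j+1}s_j,\qquad 
\varphi_j:=\begin{cases}\dfrac{(1-\varpi)\sigma_j}{\sigma_j-s_j^T\tilde y_j},& s_j^T\tilde y_j<\varpi\sigma_j,\\[2mm] 1,&\text{otherwise.}\end{cases} \tag{3.2}$$

Set $\rho_j:=1/(s_j^T\bar y_j)$, with the convention $\rho_j:=0$ if $s_j=0$, so that a zero step is skipped. Let $p:=\min\{M,k\}$. The symmetric matrix $H_k$ is obtained from $\gamma_k^{-1}I$ by applying the updates

$$H\ \mapsto\ V_j^THV_j+\rho_js_js_j^T,\qquad V_j:=I-\rho_j\bar y_js_j^T, \tag{3.3}$$

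for $j=k-p,\dots,k-1$, in this order. The two-loop recursion in [8, Algorithm 1] evaluates products with this matrix.

With $G:=\delta+2(1+\tau_{\max})L$ and $a:=1+G/(\varpi\delta)$, define

$$\underline\mu:=\Big(\gamma_{\max}+\frac{MG^2}{\varpi\delta}\Big)^{-1},\qquad 
\bar\mu:=\frac{a^{2M}}{\delta}+\frac1{\varpi\delta}\sum_{i=0}^{M-1}a^{2i}. \tag{3.4}$$

These are exactly the constants of [8, (5.15) and (5.20)]. They satisfy $\underline\mu\le1/\delta\le\bar\mu$.

## 4. The variance-reduced method with momentum

Given a snapshot $\tilde x_k$ and a mini-batch $\xi_k$, one iteration computes

$$z_k=(1-\alpha_{k+1})y_k+\alpha_{k+1}x_k,\qquad g_k=\nabla f_{\xi_k}(z_k)-\nabla f_{\xi_k}(\tilde x_k)+\nabla f(\tilde x_k), \tag{4.1}$$

$$d_k=H_kg_k,\qquad x_{k+1}=x_k-\lambda_kd_k,\qquad y_{k+1}=z_k-\beta_kd_k. \tag{4.2}$$

**Algorithm 1.** M-SMdLBFGS-VR [8]

**Input:** A point $x_0$, positive integers $q,N,b$, and deterministic step sizes $\lambda_k,\beta_k>0$ for $0\le k<K:=Nq$.

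For each epoch, with first index $k_0=0,q,\dots,K-q$:

1. Reset $y_{k_0}:=x_{k_0}$ and evaluate $\nabla f(x_{k_0})$.
2. For $k=k_0,\dots,k_0+q-1$, put $\tilde x_k:=x_{k_0}$ and $\alpha_{k+1}:=2/(k-k_0+2)$, draw $\xi_k$ independently of the past, and apply (4.1) and (4.2).

**Output:** $z_\zeta$, where $\zeta$ is independent of the run and $\mathbb P(\zeta=k)=\lambda_k/\sum_{j=0}^{K-1}\lambda_j$.

Write $\lambda_{\max}:=\max_{k<K}\lambda_k$. We impose the following conditions on the parameters.

**Assumption 4.1.** *The step sizes and the batch size satisfy*

$$8L\bar\mu\lambda_{\max}\le1, \tag{4.3}$$

$$24(L\bar\mu q\lambda_{\max})^2\le b, \tag{4.4}$$

*and there are $h,\theta>0$ such that, for every $k<K$,*

$$\big(L^2\bar\mu\lambda_k+h(1+\theta)\big)(1-\alpha_{k+1})^2\le h,\qquad 
h\Big(1+\frac1\theta\Big)(\lambda_k-\beta_k)^2\le\frac{\lambda_k}{16\bar\mu}. \tag{4.5}$$

**Remark 4.1.** The hypotheses of [8, Theorem 5.1] imply Assumption 4.1. Conditions [8, (5.33) and (5.34)] are (4.3) and (4.5) with $\bar\mu$ replaced by $\bar\mu^2/\underline\mu\ge\bar\mu$, which makes each inequality more restrictive. Condition [8, (5.41)] has right-hand side $1/6$, so imposing it on all epochs gives exactly (4.4).

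**Remark 4.2.** We do not need the second derivatives assumed in [8], or its restrictions $\beta_k\le\lambda_k\le\min\{1,c(1+\alpha_{k+1})\beta_k\}$. Nor do we need its second mini-batch condition,

$$BC_0:=8(2c-1)^2q^2L^2\bar\mu^2\lambda_{\max}/b\le1/15.$$

The statement of [8, Theorem 5.1] also notes that this condition holds when $1<c\le5/4$ and $b\ge270q^2L^2\bar\mu^2\lambda_{\max}$. This is immediate, since then $BC_0\le18/270$.

## 5. Convergence and complexity analysis

We first bound the matrices $H_k$, then bound the gradient error, and finally sum (2.1).

**Lemma 5.1.** *Under Assumption 2.2, $\underline\mu I\preceq H_k\preceq\bar\mu I$ for every $k$.*

*Proof.* By (3.2), $0<\varphi_j\le1$ and

$$s_j^T\bar y_j=\max\{s_j^T\tilde y_j,\ \varpi\sigma_j\}\ge\varpi\delta\|s_j\|^2,\qquad 
\|\bar y_j\|\le\|\tilde y_j\|+\gamma_{\max}\|s_j\|\le G\|s_j\|.$$

Hence $\rho_j\ge0$ is well defined, and

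$$\rho_j\|s_j\|^2\le\frac1{\varpi\delta},\qquad \rho_j\|\bar y_j\|^2\le\frac{G^2}{\varpi\delta},\qquad \|V_j\|\le a.$$

Fix $v\in\mathbb R^m$. Starting from $v_k:=v$, put $r_j:=s_j^Tv_{j+1}$ and $v_j:=V_jv_{j+1}=v_{j+1}-\rho_jr_j\bar y_j$ for $j=k-1,\dots,k-p$. Unrolling (3.3) and this recursion gives

$$v^TH_kv=\frac{\|v_{k-p}\|^2}{\gamma_k}+\sum_{j=k-p}^{k-1}\rho_jr_j^2,\qquad 
v=v_{k-p}+\sum_{j=k-p}^{k-1}\rho_jr_j\bar y_j. \tag{5.1}$$

Since $\|v_{k-i}\|\le a^i\|v\|$ and $\rho_jr_j^2\le\|v_{j+1}\|^2/(\varpi\delta)$, the first identity gives $v^TH_kv\le\bar\mu\|v\|^2$. The triangle and Cauchy–Schwarz inequalities, applied to the second, give

$$\|v\|^2\le\Big(\gamma_k+\sum_{j=k-p}^{k-1}\rho_j\|\bar y_j\|^2\Big)\,v^TH_kv\le\frac{v^TH_kv}{\underline\mu}.\qquad\square$$

For random sequences $u=(u_k)_{k<K}$ and $u'=(u'_k)_{k<K}$, define the inner product and norm

$$\langle u,u'\rangle_\lambda:=\sum_{k=0}^{K-1}\lambda_k\,\mathbb E[u_k^Tu'_k],\qquad \|u\|_\lambda:=\langle u,u\rangle_\lambda^{1/2}.$$

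In such expressions, a symbol without an index denotes the whole sequence; for example, $\nabla f(x)=(\nabla f(x_k))_{k<K}$. All expectations below are finite because the mini-batches have finitely many outcomes.

**Lemma 5.2.** *Under Assumption 2.2, (4.4), and (4.5),*

$$\|g-\nabla f(x)\|_\lambda\le\frac{2}{5\bar\mu}\|d\|_\lambda. \tag{5.2}$$

*Proof.* Adding and subtracting $\nabla f_{\xi_k}(x_k)$ in (4.1), we get

$$g_k-\nabla f(x_k)=\big[\nabla f_{\xi_k}(z_k)-\nabla f_{\xi_k}(x_k)\big]+w_k,$$

$$w_k:=\nabla f_{\xi_k}(x_k)-\nabla f_{\xi_k}(\tilde x_k)-\big(\nabla f(x_k)-\nabla f(\tilde x_k)\big).$$

The square bracket has norm at most $L\|x_k-z_k\|$. Given $\xi_0,\dots,\xi_{k-1}$, the vector $w_k$ is the centered average of $b$ independent copies of $\nabla f_i(x_k)-\nabla f_i(\tilde x_k)$, each of norm at most $L\|x_k-\tilde x_k\|$. Thus $\mathbb E\|w_k\|^2\le(L^2/b)\,\mathbb E\|x_k-\tilde x_k\|^2$, and

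$$\|g-\nabla f(x)\|_\lambda\le L\|x-z\|_\lambda+\frac L{\sqrt b}\|x-\tilde x\|_\lambda. \tag{5.3}$$

To bound the two terms, fix an epoch $k_0\le k<k_0+q$.

For the first term, let $\Delta_k:=x_k-y_k$, where $\Delta_{k_0+q}$ is taken before the next reset. Then

$$\Delta_{k_0}=0,\qquad x_k-z_k=(1-\alpha_{k+1})\Delta_k,\qquad \Delta_{k+1}=(x_k-z_k)-(\lambda_k-\beta_k)d_k.$$

The two conditions in (4.5), together with Young's inequality $\|u+v\|^2\le(1+\theta)\|u\|^2+(1+1/\theta)\|v\|^2$, give

$$\big(L^2\bar\mu\lambda_k+h(1+\theta)\big)\|x_k-z_k\|^2\le h\|\Delta_k\|^2,$$

$$h\|\Delta_{k+1}\|^2\le h(1+\theta)\|x_k-z_k\|^2+\frac{\lambda_k}{16\bar\mu}\|d_k\|^2.$$

Add these inequalities and sum over the epoch. The terms containing $1+\theta$ cancel, and those containing $\Delta$ telescope to $h\|\Delta_{k_0+q}\|^2\ge0$ on the left. Summing over epochs and taking expectations, we obtain

$$L^2\|x-z\|_\lambda^2\le\frac{\|d\|_\lambda^2}{16\bar\mu^2}. \tag{5.4}$$

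For the second term, $x_k-\tilde x_k=-\sum_{j=k_0}^{k-1}\lambda_jd_j$, so the Cauchy–Schwarz inequality gives

$$\lambda_k\|x_k-\tilde x_k\|^2\le(k-k_0)\lambda_{\max}^2\sum_{j=k_0}^{k_0+q-1}\lambda_j\|d_j\|^2.$$

The factors $k-k_0$ sum to at most $q^2/2$ over the epoch. Summing over epochs, taking expectations, and using (4.4), we obtain

$$\frac{L^2}b\|x-\tilde x\|_\lambda^2\le\frac{L^2q^2\lambda_{\max}^2}{2b}\|d\|_\lambda^2\le\frac{\|d\|_\lambda^2}{48\bar\mu^2}. \tag{5.5}$$

Since $1/4+1/\sqrt{48}<2/5$, inequalities (5.3)–(5.5) imply (5.2). $\square$

Because $\|d\|_\lambda\le\bar\mu\|g\|_\lambda$, Lemma 5.2 shows that $g$ approximates $\nabla f(x)$ with relative error at most $2/5$. The main theorem now follows as it does for an inexact gradient method.

**Theorem 5.1.** *Under Assumptions 2.1, 2.2, and 4.1, Algorithm 1 satisfies*

$$\sum_{k=0}^{K-1}\lambda_k\,\mathbb E\|\nabla f(z_k)\|^2\le\frac{2\,(f(x_0)-f^*)}{\underline\mu}, \tag{5.6}$$

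*and consequently*

$$\mathbb E\|\nabla f(z_\zeta)\|^2\le\frac{2\,(f(x_0)-f^*)}{\underline\mu\sum_{k=0}^{K-1}\lambda_k}. \tag{5.7}$$

*Proof.* Let $S:=\langle g,d\rangle_\lambda$. Lemma 5.1 gives $\underline\mu I\preceq H_k$ and $H_k^2\preceq\bar\mu H_k$, so

$$\underline\mu\|g\|_\lambda^2\le S,\qquad \|d\|_\lambda^2\le\bar\mu S.$$

Apply (2.1) to each step $x_{k+1}=x_k-\lambda_kd_k$, sum over $k$, and take expectations. By the Cauchy–Schwarz inequality, Lemma 5.2, and (4.3),

$$\begin{aligned}
f(x_0)-f^*&\ge\langle\nabla f(x),d\rangle_\lambda-\frac{L\lambda_{\max}}2\|d\|_\lambda^2\\
&\ge S-\|g-\nabla f(x)\|_\lambda\|d\|_\lambda-\frac{\|d\|_\lambda^2}{16\bar\mu}
\ \ge\ \Big(1-\frac25-\frac1{16}\Big)S\ \ge\ \frac S2.
\end{aligned}$$

By (4.1), the conditional mean of $g_k$ given $\xi_0,\dots,\xi_{k-1}$ is $\nabla f(z_k)$. Jensen's inequality therefore yields $\|\nabla f(z)\|_\lambda^2\le\|g\|_\lambda^2\le S/\underline\mu$, which proves (5.6). Dividing by $\sum_k\lambda_k$ gives (5.7). $\square$

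**Remark 5.1.** The bounds in [8, Theorem 5.1] are (5.6) and (5.7) with $16$ in place of $2$. The quantity $\Phi_0$ appearing there equals $f(x_0)$, because $y_0=x_0$. By Remarks 4.1 and 4.2, that theorem is proved in full.

It remains to count oracle calls. We assume $D:=f(x_0)-f^*>0$, since otherwise $x_0$ is already a minimizer. As in [8], the quantities $D$, $\underline\mu$, and $\lambda$ are treated as constants.

**Theorem 5.2.** *In the setting of Theorem 5.1, let $\lambda_k\equiv\lambda$, $q=\Theta(n^{1/3})$, and $b=\Theta(n^{2/3})$. With $N=\lceil2D/(\underline\mu\lambda q\varepsilon^2)\rceil$ epochs, the output is $\varepsilon$-stationary, and the run makes*

$$\Theta\big(n+n^{2/3}\varepsilon^{-2}\big)$$

*SFO calls. This is $\Theta(n^{2/3}\varepsilon^{-2})$ whenever $\varepsilon=O(n^{-1/6})$.*

*Proof.* The right-hand side of (5.7) is $2D/(\underline\mu\lambda Nq)\le\varepsilon^2$. An epoch uses $n$ calls for the snapshot, $2qb$ for the estimates $g_k$, and at most $2qb$ for the curvature pairs. It therefore costs $\Theta(n)$ calls, and $N=\Theta(1+n^{-1/3}\varepsilon^{-2})$. $\square$

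**Remark 5.2.** The count in [8, Theorem 5.2] omits the term $n$ because the number of epochs is not rounded up there. This term cannot be removed for larger $\varepsilon$, since the first snapshot alone costs $n$ calls.

**Remark 5.3.** Adapting [8, Remark 5.1], one can satisfy Assumption 4.1 by taking

$$\lambda_k\equiv\lambda=\frac1{8L\bar\mu},\qquad |\lambda-\beta_k|\le\frac\lambda q,\qquad b=q^2,\qquad \theta=\frac1q,\qquad h=qL^2\bar\mu\lambda.$$

Conditions (4.3) and (4.4) are immediate. Since $1-\alpha_{k+1}\le q/(q+2)$, the left-hand sides in (4.5) are at most $hq/(q+2)$ and $\lambda/(32\bar\mu)$, respectively. For $q=\lceil n^{1/3}\rceil$, the cost is

$$O\Big(n+\frac{\bar\mu}{\underline\mu}\,LD\,n^{2/3}\varepsilon^{-2}\Big)$$

with an absolute implied constant. The step-size restriction in [8] leads instead to the factor $(\bar\mu/\underline\mu)^2$. Linear dependence on this ratio was known for preconditioned loopless SVRG without momentum [13].

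**Remark 5.4.** Several steps above reprove known facts. The first identity in (5.1) is the product form of L-BFGS [5], read as a quadratic form. The damping estimate and the upper spectral bound follow [4, 8], and other bounds derived directly from the inverse update appear in [16]. The variance estimate is standard [2, 10]. The Young inequality for $\Delta_{k+1}$ and the drift estimate correspond to [8, Lemmas 5.10 and 5.13].

## 6. Conclusions

The convergence theorem for M-SMdLBFGS-VR follows from a spectral bound, a relative-error bound, and one summation of the descent inequality. Three parts of the original argument become unnecessary.

First, sampling noise is measured at $x_k$, so $z_k$ is never compared with the snapshot. This eliminates the second estimate of the momentum gap and the extra mini-batch condition it requires [8, Lemmas 5.12 and 5.15]. Second, descent is measured by $g_k^Td_k$, so the directions are never split back into gradient and noise. No coupled inequalities remain to be solved, in contrast to [8, Lemma 5.14 and (5.53)–(5.58)]. Third, (5.1) replaces both the induction for positive definiteness and the separate analysis of $H_k^{-1}$ [8, Lemmas 5.4 and 5.6].
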